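\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\Bern}{\mathrm{Bern}}

\title{\bf A short proof that the Prentice constraints suffice to generate binary data with exchangeable and decaying-product correlation structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation studies often need binary vectors with given means and correlations. Jiang, Song, Hou and Zhao (2020) proved that, for non-negative exchangeable and decaying-product correlations, their linear time algorithms succeed whenever the pairwise Prentice constraints hold, for arbitrary unequal probabilities. We give a simpler proof of this theorem, for the same algorithms and the whole range of parameters. To each Bernoulli variable we attach the interval spanned by its two standardized values. A Prentice constraint is then an inclusion between two intervals, and the hidden variable needed in the exchangeable case is read off from the intersection of all the intervals. This replaces the Cauchy--Schwarz estimate, the chains of inequalities and the case distinction of the original proof.
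\end{abstract}

\section{Introduction}

Correlated binary outcomes occur in longitudinal trials, in surveys and in genetics. Methods for such data are usually tested by simulation, which requires a random vector with prescribed marginal probabilities and correlations. Such a vector need not exist. Each pair of coordinates must obey the bounds of \citet{prentice}, and in general these bounds are not sufficient \citep{cj}.

Many constructions are available. Emrich and Piedmonte thresholded a normal vector \citep{ep}. Lunn and Davies let each coordinate either copy another binary variable or take a fresh value, which gives the exchangeable and decaying-product structures when the probabilities are equal \citep{ld}. Qaqish made each conditional mean linear in the preceding coordinates \citep{qaqish}, and Guerra and Shults treated product correlations \citep{gs}. Existence can always be decided by a linear program, but one of exponential size; see \citet{wb} for a recent account.

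\citet{jshz} extended the copying construction to unequal probabilities. Their main theorem, which consists of their Theorems 2.1--2.4, says the following. \emph{If a non-negative exchangeable or decaying-product correlation matrix satisfies the Prentice constraints, then all the Bernoulli parameters of their algorithm lie in $[0,1]$, and its output has the prescribed means and correlations.} (We use the numbering of their arXiv version.)

The difficulty lies in the exchangeable case. For the decaying-product structure there is a known Markov chain argument. More generally, binary variables can be joined along a tree, and correlations multiply along its paths; see \citet[Section 2.4]{ccm}, and \citet{wm} for stars. That construction needs the mean of every vertex as input. In the exchangeable case the centre of the star is hidden, and one must find a mean for it that suits all the coordinates at once. Jiang et al.\ give a formula for this mean and verify it by a series of estimates. Theirs is the only proof we know for arbitrary dimension and unequal probabilities.

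In this paper, we obtain the hidden variable by intersecting intervals. Write $\sigma_i=\sqrt{p_i(1-p_i)}$ and $s_i=\sqrt{p_i/(1-p_i)}$. The number $p_i+\sigma_iw$ is a probability exactly when $-s_i\le w\le 1/s_i$. These intervals intersect in an interval $[-a,b]$, and the Prentice constraints on the common correlation say precisely that $\rho\le ab$. The mean-zero variable with values $-a$ and $b$ has variance $ab$, so it can be shrunk to a variable $W\in[-a,b]$ of variance $\rho$. Given $W$, toss independent coins with success probabilities $p_i+\sigma_iW$. The results have means $p_i$ and covariances $\rho\sigma_i\sigma_j$. This already proves existence.

Section 2 proves the full theorem in the same way, with the parameters of Jiang et al., and uses no outside result. The algorithms are theirs, and we claim no new construction. The use of linear conditional means is familiar from \citet{qaqish}, and the two-point law above is the extremal one in the variance bound of \citet{bd}.

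\section{Models and algorithms}

Throughout, $m\ge2$ and $0<p_1,\dots,p_m<1$. We want variables $X_i\sim\Bern(p_i)$ with correlations $r_{ij}\ge0$. Each new Bernoulli draw in an algorithm is independent of all earlier draws. Theorems \ref{t1}--\ref{t4} below are the theorems with the same numbers in \citet{jshz}.

\subsection{Natural restrictions as inclusions of intervals}

For $0<p<1$ put $\sigma(p)=\sqrt{p(1-p)}$ and $s(p)=\sqrt{p/(1-p)}$, so that $\sigma_i=\sigma(p_i)$ and $s_i=s(p_i)$. If $X\sim\Bern(p)$, then $X^*=(X-p)/\sigma(p)$ has mean $0$ and variance $1$, and its two values are the endpoints of
\begin{equation}\label{I}
I(p)=\bigl[-s(p),\,1/s(p)\bigr]=\{w:\ 0\le p+\sigma(p)w\le1\}.
\end{equation}
The Prentice constraint on a pair $i\ne j$ expresses $P(X_i=X_j=1)\le\min\{p_i,p_j\}$, so it is necessary for existence. It reads
\begin{equation}\label{P}
r_{ij}\le\min\{s_i/s_j,\ s_j/s_i\},\qquad\text{that is,}\qquad r_{ij}\,I(p_j)\subseteq I(p_i).
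\end{equation}

Both algorithms repeat a single step. Let $Z\sim\Bern(g)$, $0<g<1$, be a variable already generated, and let $\lambda\ge0$. The \emph{step from $Z$ to mean $p$ with correlation $\lambda$} determines $\alpha$ and $\beta$ by
\begin{equation}\label{step}
\alpha=\lambda\,\sigma(p)/\sigma(g),\qquad (1-\alpha)\beta=p-\alpha g,
\end{equation}
draws $U\sim\Bern(\alpha)$ and $Y\sim\Bern(\beta)$, and returns $X=(1-U)Y+UZ$. Call the step \emph{feasible} if \eqref{step} has a solution with $\alpha,\beta\in[0,1]$. Jiang et al.\ write $\beta$ as a quotient. The form \eqref{step} also covers $\alpha=1$, when the quotient is undefined and $Y$ is not used.

\begin{lem}\label{L}
The step is feasible if and only if $\lambda I(g)\subseteq I(p)$. In that case $X\sim\Bern(p)$, and
\begin{equation}\label{mult}
E(X^*T)=\lambda E(Z^*T)
\end{equation}
for every function $T$ of the variables generated before the step.
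\end{lem}

\begin{proof}
Put $F=p+\sigma(p)\lambda Z^*=p-\alpha g+\alpha Z$. By \eqref{I}, the inclusion says that both values of $F$ lie in $[0,1]$. As $\alpha\ge0$, this means $0\le p-\alpha g\le1-\alpha$, which is feasibility.

Given the earlier variables, $X$ has conditional mean $(1-\alpha)\beta+\alpha Z=F$. Hence $EX=p$, and $X^*$ has conditional mean $\lambda Z^*$, which gives \eqref{mult}.
\end{proof}

\subsection{Exchangeable correlation structure}

Here $r_{ij}=\rho\ge0$ for all $i\ne j$. Every coordinate is obtained by one step from a common hidden variable $Z$. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest of the $p_i$. Since $s$ is increasing,
\[
\bigcap_{i=1}^m I(p_i)=[-a,b],\qquad a=s(p_{\min}),\quad b=1/s(p_{\max}).
\]
We give $Z$ the mean $\gamma$ for which $I(\gamma)$ is a multiple of this interval, namely
\begin{equation}\label{gamma}
\gamma=\frac{a}{a+b}=\frac{\sqrt{p_{\min}p_{\max}}}{\sqrt{p_{\min}p_{\max}}+\sqrt{(1-p_{\min})(1-p_{\max})}}.
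\end{equation}
The last expression is the one used by Jiang et al., so Algorithm \ref{A1} is their Algorithm 1.

\begin{algorithm}[H]
\caption{Exchangeable structure \citep{jshz}.}\label{A1}
\begin{algorithmic}[1]
\State Draw $Z\sim\Bern(\gamma)$, with $\gamma$ as in \eqref{gamma}.
\For{$i=1,\dots,m$}
\State Obtain $X_i$ by the step from $Z$ to mean $p_i$ with correlation $\sqrt\rho$. Its parameters are $\alpha_i=\sqrt\rho\,\sigma_i/\sigma(\gamma)$ and $\beta_i=(p_i-\alpha_i\gamma)/(1-\alpha_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We first check the output, and then show that the steps are feasible.

\begin{thm}\label{t1}
If all the $\alpha_i$ and $\beta_i$ lie in $[0,1]$, the output of Algorithm \ref{A1} has means $p_1,\dots,p_m$ and common correlation $\rho$.
\end{thm}

\begin{proof}
Lemma \ref{L} gives the means. For $i<j$, two applications of \eqref{mult} give
$E(X_j^*X_i^*)=\sqrt\rho\,E(Z^*X_i^*)=\rho\,E(Z^*Z^*)=\rho$.
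\end{proof}

\begin{thm}\label{t2}
Under the Prentice constraints, $\gamma$ and all the $\alpha_i$ and $\beta_i$ of Algorithm \ref{A1} lie in $[0,1]$.
\end{thm}

\begin{proof}
Clearly $0<\gamma<1$ and $s(\gamma)=\sqrt{a/b}$. The constraints \eqref{P} say that $\rho\le ab$. Thus, for every $i$,
\[
\sqrt\rho\,I(\gamma)\ \subseteq\ \sqrt{ab}\,I(\gamma)\ =\ [-a,b]\ \subseteq\ I(p_i),
\]
and Lemma \ref{L} applies.
\end{proof}

\subsection{Decaying-product correlation structure}

Here $r_{jk}=\rho_j\rho_{j+1}\cdots\rho_{k-1}$ for $j<k$, where $\rho_1,\dots,\rho_{m-1}\ge0$. Equal $\rho_j$ give the AR(1) structure. Each coordinate is obtained by one step from the preceding one.

\begin{algorithm}[H]
\caption{Decaying-product structure \citep{jshz}.}\label{A2}
\begin{algorithmic}[1]
\State Draw $X_1\sim\Bern(p_1)$.
\For{$i=2,\dots,m$}
\State Obtain $X_i$ by the step from $X_{i-1}$ to mean $p_i$ with correlation $\rho_{i-1}$. Its parameters are $\alpha_i=\rho_{i-1}\sigma_i/\sigma_{i-1}$ and $\beta_i=(p_i-\alpha_ip_{i-1})/(1-\alpha_i)$.
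\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t3}
If all the $\alpha_i$ and $\beta_i$ lie in $[0,1]$, the output of Algorithm \ref{A2} has means $p_1,\dots,p_m$ and correlations $\rho_j\cdots\rho_{k-1}$, $j<k$.
\end{thm}

\begin{proof}
Induct on $k$. Lemma \ref{L} gives $X_k\sim\Bern(p_k)$ and $E(X_k^*X_j^*)=\rho_{k-1}E(X_{k-1}^*X_j^*)$ for $j<k$, and $E(X_j^*X_j^*)=1$.
\end{proof}

\begin{thm}\label{t4}
Under the Prentice constraints, all the $\alpha_i$ and $\beta_i$ of Algorithm \ref{A2} lie in $[0,1]$.
\end{thm}

\begin{proof}
The constraint \eqref{P} on the pair $i-1,i$ is $\rho_{i-1}I(p_{i-1})\subseteq I(p_i)$, the condition of Lemma \ref{L}.
\end{proof}

This completes the proof of the main theorem.

\subsection{$K$-dependent structure and general correlation matrices}

For banded and general matrices the Prentice constraints are not sufficient, and Jiang et al.\ prove only that their output is correct when the parameters lie in $[0,1]$. For completeness we record this for their Algorithms 3 and 5 (their Theorems 2.5 and 2.9). The computation is theirs, indexed by pairs, and it is not part of the simplification claimed here.

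For each unordered pair $\{i,j\}$ draw $Y_{ij}\sim\Bern(\beta_{ij})$, and for each $i$ draw $U_i\sim\Bern(\alpha_i)$, where
\[
\beta_{ij}=\frac{p_ip_j}{p_ip_j+r_{ij}\sigma_i\sigma_j}\in(0,1],\qquad \alpha_i=\frac{p_i}{\prod_{j\ne i}\beta_{ij}}.
\]
Put $X_i=U_i\prod_{j\ne i}Y_{ij}$. Pairs with $r_{ij}=0$ have $Y_{ij}=1$ and can be skipped. This is their Algorithm 5. Their Algorithm 3 is the $1$-dependent case, with $U_m$ written as a product of two draws.

\begin{thm}
If every $\alpha_i\le1$, then the $X_i$ have means $p_i$ and correlations $r_{ij}$.
\end{thm}

\begin{proof}
The choice of $\alpha_i$ gives $EX_i=p_i$. The only factor shared by $X_i$ and $X_j$ is $Y_{ij}$, and $Y_{ij}^2=Y_{ij}$. So $E(X_iX_j)=p_ip_j/\beta_{ij}=p_ip_j+r_{ij}\sigma_i\sigma_j$.
\end{proof}

\section{Performance}

\subsection{Effectiveness}

An exact example shows the construction at the boundary of the Prentice range. Take $(p_1,p_2,p_3)=(\frac1{10},\frac15,\frac12)$. The intervals are $[-\frac13,3]$, $[-\frac12,2]$ and $[-1,1]$, with intersection $[-\frac13,1]$. So $\gamma=\frac14$, and the largest possible common correlation is $\rho=\frac13$. At this value $\sqrt\rho Z^*$ equals $-\frac13$ or $1$, and the conditional success probabilities are
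\[
\bigl(0,\tfrac1{15},\tfrac13\bigr)\ \text{ if } Z=0,\qquad \bigl(\tfrac25,\tfrac35,1\bigr)\ \text{ if } Z=1.
\]
Hence $E(X_1X_2)=\frac3{50}$, $E(X_1X_3)=\frac1{10}$ and $E(X_2X_3)=\frac16$, and all three correlations equal $\frac13$.

\subsection{Computational efficiency}

Algorithms \ref{A1} and \ref{A2} take $O(m)$ operations. By the proof of Lemma \ref{L}, a step can also be carried out by the single draw $X\sim\Bern(F)$ in place of the two draws $U$ and $Y$. The law of the output is unchanged.

\section{Discussion and conclusions}

We have derived Theorems 2.1--2.4 of \citet{jshz} from one lemma and one intersection of intervals. In the original exchangeable proof, the bound $\alpha_i\le1$ is obtained from a formula for $\gamma(1-\gamma)$ and the Cauchy--Schwarz inequality, and the two bounds on $\beta_i$ from further chains of inequalities; these are their displays (7)--(17). The decaying-product case is then treated afresh, in two cases according to the order of $p_{i-1}$ and $p_i$, in displays (23)--(28). Here the bounds on $\alpha$ and $\beta$ are the single statement that two conditional probabilities lie in $[0,1]$, and the inclusion in Lemma \ref{L} is the Prentice constraint itself. For the decaying-product structure this is the known Markov chain argument in short form. The new point is the treatment of the hidden variable in Theorem \ref{t2}.

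The intervals also explain the formula for $\gamma$. For $\rho>0$, a hidden mean $g$ makes all the steps feasible exactly when $\sqrt\rho\,I(g)\subseteq[-a,b]$, that is, when $\sqrt\rho/b\le s(g)\le a/\sqrt\rho$. At $\rho=ab$ the only solution is $g=\gamma$. So \eqref{gamma} is the only choice, independent of $\rho$, that covers the whole Prentice range.

The same proof handles one-factor correlations $r_{ij}=\lambda_i\lambda_j$ with $0<\lambda_i\le1$. Write $\bigcap_i\lambda_i^{-1}I(p_i)=[-a',b']$. Then $a'b'=\min_{i,j}s_i/(\lambda_i\lambda_js_j)$, and this is at least $1$, by \eqref{P} for $i\ne j$ and by $\lambda_i\le1$ for $i=j$. So $[-a',b']$ contains $I(g)$ for $g=a'/(a'+b')$, and the steps from $Z\sim\Bern(g)$ with correlations $\lambda_i$ produce the required vector. The Prentice constraints therefore suffice for this structure too.

Like the original theorem, our argument is confined to non-negative correlations. We have not considered Algorithm 4 of Jiang et al.\ or the ranges of their two $1$-dependent algorithms, which play no part in the main theorem.

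\end{document}
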